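\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qop}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spanop}{span}

\title{Sharp Rates and Thresholds for the Recht--R\'e Lower Bound\\on Almost Commuting Matrices}
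\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If \(B_i\succeq0\) and \(B_1+\cdots+B_n\preceq I\), then
\(\sum_{i\ne j}B_iB_j\succeq-\frac{n-1}{4n}I\) by a theorem of Lai and Lim.
Zhao showed that this constant is attained, and observed that commuting
families give no negative eigenvalue at all.
We ask how negative the sum can be when every commutator has norm at most
\(\eps\). The answer is
\(\frac{2(n-1)}{\pi}\eps\log\log(1/\eps)+O(n^{3/2}\eps)\) for small \(\eps\),
with an absolute implied constant.
For large \(n\) there are two thresholds. The worst negative eigenvalue
tends to zero exactly when \(\eps=o(n^{-3/2})\). It then stays on a plateau at
\(-(\sqrt5-2)/4\) while \(7n^{-3/2}\le\eps=o(1/n)\), and it tends to \(-1/4\)
exactly when \(\eps\ge(1-o(1))/(2n)\).
We also find the exact coefficient of \(\eps\log\log(1/\eps)\) for products of
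every length drawn from every sampling law. It is given by a weighted
independent-set problem, which we solve for sampling without replacement.
\end{abstract}

\section{Introduction}

With a moderate stepsize, an incremental gradient method on a sum of convex
quadratics propagates its error through a product of positive semidefinite
matrices. If these matrices commute, the product is positive semidefinite.
Otherwise even the averaged product may send a vector to a negative multiple
of itself. It is natural to ask how large the commutators must be to produce a
negative eigenvalue of a given size.

Such averages were introduced by Recht and R\'e \cite{RR} to compare sampling
with and without replacement. Lai and Lim \cite{LL} refuted the general
Recht--R\'e conjecture. They also proved that
\(\sum_{i\ne j}B_iB_j\succeq-\frac{n-1}{4n}I\) when \(B_i\succeq0\) and
\(\sum_iB_i\preceq I\). Zhao \cite{Zhao} proved this sharp and showed that every
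extremizer contains one particular rank-one family. The same paper notes that
no two members of that family commute, whereas the sum is positive semidefinite
for commuting families. We study the range between these two cases. As far as
we know, it has not been considered before.

Let \(-\Lambda_n(\eps)\) be the infimum of the eigenvalues of the sum, over all
dimensions, when \(\norm{B_iB_j-B_jB_i}\le\eps\) for all \(i,j\).
For fixed \(n\) we prove
\[
 \Lambda_n(\eps)\sim\frac{2(n-1)}{\pi}\,\eps\log\log\frac1\eps
 \qquad(\eps\to0).
\]
Thus no dimension-free bound is linear in the commutators. Moreover, the
\(\binom n2\) pairs together are only \(n-1\) times as bad as one pair.
For \(n\to\infty\) we prove
\[
 \Lambda_n(\eps)\longrightarrow
 \begin{cases}
  0,&\eps=o(n^{-3/2}),\\
  (\sqrt5-2)/4,&7n^{-3/2}\le\eps=o(1/n),\\
  1/4,&\eps\ge(1-o(1))/(2n).
 \end{cases}
\]
The first and last conditions are also necessary. The middle constant is the
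largest possible eigenvalue of \(A^2-S^2\) when \(0\preceq A\preceq S\preceq I\).
The last threshold is, asymptotically, the commutator norm of Zhao's family.
A third theorem extends the fixed-\(n\) asymptotics to arbitrary nonnegative
combinations of products.

Several earlier results are close to these. Strang \cite{Strang} bounded the
eigenvalues of \(AB+BA\) using the spectra of \(A\) and \(B\) alone.
Kachkovskiy and Safarov \cite{KS} showed that a pair of Hermitian matrices with
commutator norm \(\eps\) lies within \(O(\sqrt\eps)\) of a commuting pair, which
gives \(\Lambda_2(\eps)=O(\sqrt\eps)\). For three matrices no dimension-free
approximation of this kind exists \cite{Davidson}.
The mechanism behind our double logarithm is that of Aleksandrov and Peller
\cite{AP}. They used the Schur multiplier \((s-t)/(s+t)\) to show that the
operator absolute value has modulus of continuity of order
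\(\delta\log\log(1/\delta)\) on contractions. The related \(\log d\) growth in
dimension \(d\) is classical for triangular truncation \cite{Kahan,Mathias}.
What is new here is the treatment of the positivity constraints, the exact
dependence on \(n\) and on the sampling law, and the two thresholds with the
plateau between them.

\section{The extremal problem}

Matrices are real, \(\norm\cdot\) is the Euclidean or operator norm, and
\[
 [A,B]=AB-BA,\qquad\{A,B\}=AB+BA,\qquad\Sym M=\tfrac12(M+M^T).
\]
A \emph{positive contraction} is a matrix with \(0\preceq A\preceq I\).
A family \(B=(B_1,\ldots,B_n)\), \(n\ge2\), is \emph{feasible} if
\(B_i\succeq0\) and \(S:=\sum_iB_i\preceq I\). It is \emph{\(\eps\)-commuting}
if \(\norm{[B_i,B_j]}\le\eps\) for all \(i,j\). Following \cite{Zhao}, put
\[
 \Qop(B)=\sum_{i\ne j}B_iB_j=S^2-\sum_iB_i^2,\qquad c_n=\frac{n-1}{4n}.
\]

Let \(\Lambda_{n,d}(\eps)\) be the maximum of \(-\lambda_{\min}(\Qop(B))\) over
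feasible \(\eps\)-commuting families in dimension \(d\). Let
\(\Lambda_n=\Lambda_{n,\infty}=\sup_d\Lambda_{n,d}\). The zero family and
\cite[Theorem~4]{LL} give \(0\le\Lambda_{n,d}\le c_n\). Padding with zeros shows
that \(\Lambda_{n,d}\) is nondecreasing in \(d\). Multiplying a family by
\(\sqrt t\) shows that
\begin{equation}\label{eq:scale}
 \Lambda_n(t\eps)\ge t\,\Lambda_n(\eps)\qquad(0<t\le1).
\end{equation}
Finally, set
\[
 \ell(\eps)=\log\log(16+1/\eps),\qquad c_*=\frac{\sqrt5-2}{4}.
\]
The function \(\ell\) is decreasing and is at least \(1\).

\begin{theorem}[Sharp rate]\label{thm:rate}
There is an absolute constant \(C\) such that, for all \(n\ge2\),
\(1\le d\le\infty\) and \(\eps>0\),
\[
 \left|\Lambda_{n,d}(\eps)
 -\frac{2(n-1)}\pi\,\eps\min\{\log d,\ell(\eps)\}\right|\le Cn^{3/2}\eps .
\]
\end{theorem}

\begin{theorem}[Two thresholds and a plateau]\label{thm:plateau}
For all \(n\ge2\) and \(\eps>0\),
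\begin{align}
 c_*\min\{1,n^{3/2}\eps/7\}&\le\Lambda_n(\eps)\le c_*+4\sqrt{n\eps},
 \label{eq:plateau}\\
 c_n\min\{1,2n\eps\}&\le\Lambda_n(\eps)\le\frac14-\frac{(1-2n\eps)_+^2}{900}.
 \label{eq:top}
\end{align}
For a positive sequence \((\eps_n)\), the following hold as \(n\to\infty\):
\begin{enumerate}[(i)]
 \item \(\Lambda_n(\eps_n)\to0\) if and only if \(n^{3/2}\eps_n\to0\);
 \item \(\Lambda_n(\eps_n)\to c_*\) if \(\eps_n\ge7n^{-3/2}\) and \(n\eps_n\to0\);
 \item \(\Lambda_n(\eps_n)\to1/4\) if and only if \(\liminf n\eps_n\ge1/2\).
\end{enumerate}
\end{theorem}

For longer products, let \(F(B)\) be a fixed finite linear combination, with
nonnegative coefficients, of products \(B_{i_1}\cdots B_{i_r}\) with \(r\ge1\).
The expected product of a given length under any sampling law has this form.
Let \(\Lambda_F(\eps)\) be the supremum of \(-\lambda_{\min}(\Sym F(B))\) over
feasible \(\eps\)-commuting families of all dimensions. Evaluating \(F\) on
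scalars gives an ordinary polynomial \(p\).

For any polynomial \(p\) with nonnegative coefficients and
\(y\in[0,\infty)^n\), put
\[
 J(y)=\{i:\ y_i=0,\ \partial_ip(y)=0\}.
\]
Call \(U\subseteq J(y)\) \emph{independent} if \(\partial_i\partial_jp(y)=0\) for
all \(i,j\in U\), including \(i=j\). Define
\[
 \gamma_p(y)=
 \begin{cases}
 \displaystyle\max_{U\text{ independent}}\ \sum_{i\in U}\sum_{j\in J(y)}
     \partial_i\partial_jp(y),&p(y)=0,\\
 0,&p(y)>0.
 \end{cases}
\]
Let \(\Delta=\{y\in[0,\infty)^n:\sum_iy_i\le1\}\) and
\(\Gamma(p)=\sup_{y\in\Delta}\gamma_p(y)\).

\begin{theorem}[Arbitrary products]\label{thm:general}
For every such \(F\),
\[
 \lim_{\eps\downarrow0}\frac{\Lambda_F(\eps)}{\eps\log\log(1/\eps)}
 =\frac{\Gamma(p)}\pi .
\]
\end{theorem}

Theorem~\ref{thm:rate} is proved in Sections~\ref{sec:bound}
and~\ref{sec:construction}, Theorem~\ref{thm:plateau} in
Section~\ref{sec:plateau}, and Theorem~\ref{thm:general} in
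Section~\ref{sec:general}.

\section{A self-contained proof of the universal bound}\label{sec:bound}

All three theorems use a splitting of a positive semidefinite matrix into a
small part and a square, with control of the commutators of both parts.

\begin{lemma}[Resolvent splitting]\label{lem:split}
Let \(A\succeq0\), \(\tau>0\), \(X=A(A+\tau I)^{-1}\) and
\(G=A(A+\tau I)^{-1/2}\). Then \(0\preceq X\preceq I\) and \(A=\tau X+G^2\).
For every matrix \(Y\),
\begin{gather}
 \norm{[\tau X,Y]}\le\norm{[A,Y]},\qquad
 \norm{[G,Y]}\le\tau^{-1/2}\norm{[A,Y]},\label{eq:lip}\\
 \{G^2,Y\}=X\{A+\tau I,Y\}X+[X,[A,Y]].\label{eq:local}
\end{gather}
\end{lemma}
\begin{proof}
The first two assertions are checked on eigenvalues. Since
\(I-X=\tau(A+\tau I)^{-1}\), we have \([\tau X,Y]=(I-X)[A,Y](I-X)\), which gives
the first inequality.

Put \(R=(A+\tau I)^{1/2}\succeq\sqrt\tau I\) and \(K=[R,Y]\). Then
\(RK+KR=[A,Y]\), so \(K=\int_0^\infty e^{-sR}[A,Y]e^{-sR}\,ds\) has norm at most
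\(\norm{[A,Y]}/(2\sqrt\tau)\). From \(G=R-\tau R^{-1}\) we get
\([G,Y]=K+\tau R^{-1}KR^{-1}\), and the second inequality follows.

The two terms on the right of \eqref{eq:local} are \(AYX+XYA\) and
\(XAY-XYA-AYX+YAX\). Their sum is \(\{G^2,Y\}\), because \(G^2=AX=XA\).
\end{proof}

The next lemma reduces a single anticommutator to the multiplier studied in
\cite[Section~4]{AP}. Theorem~4.2 there has leading coefficient \(4/\pi\).
We need \(2/\pi\), so we include the computation.

\begin{lemma}[One anticommutator]\label{lem:pair}
Let \(T\succ0\) and \(D\succeq0\) be \(d\times d\) matrices. Suppose that the
condition number of \(T\) is at most \(e^L\), where \(L\ge1\). Then
\[
 \{T,D\}\succeq-\Bigl(\frac2\pi\log\min\{d,L\}+3\Bigr)\norm{[T,D]}\,I .
\]
\end{lemma}
\begin{proof}
Take \(T=\diag(t_1,\ldots,t_d)\) with \(t_1\le\cdots\le t_d\), and put
\(s_j=\log t_j\). The identity
\[
 t_j+t_k=\frac{4t_jt_k}{t_j+t_k}+M_{jk}(t_j-t_k),\qquad
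 M_{jk}=\tanh\frac{s_j-s_k}2,
\]
gives \(\{T,D\}=N\circ D+M\circ[T,D]\), where \(\circ\) is the entrywise product
and \(N_{jk}=4\int_0^\infty t_je^{-rt_j}\,t_ke^{-rt_k}\,dr\).
Since \(N\) is a Gram matrix, \(N\circ D\succeq0\) by the Schur product theorem.
It remains to bound \(\norm M_{\rm m}:=\sup_{\norm Y\le1}\norm{M\circ Y}\),
where we allow complex \(Y\).

If all the numbers \(u_j,v_k\) lie in an interval of length \(a\), then for
\(\xi\ge0\)
\begin{equation}\label{eq:sine}
 \bigl\lVert(\sin\xi(u_j-v_k))_{jk}\bigr\rVert_{\rm m}\le\min\{1,a\xi\}.
\end{equation}
Indeed, a matrix \((\alpha_j\beta_k)\) has multiplier norm at most
\(\max|\alpha_j|\max|\beta_k|\). Euler's formula therefore gives the bound \(1\).
After centering the interval at zero, the subtraction formula for the sine gives
the bound \(a\xi\).

The Fourier integral
\(\tanh(s/2)=2\int_0^\infty\sin(s\xi)/\sinh(\pi\xi)\,d\xi\) now yields
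\[
 \norm M_{\rm m}\le2\int_0^\infty\frac{\min\{1,L\xi\}}{\sinh\pi\xi}\,d\xi
 \le\frac2\pi(1+\log L)+2\int_1^\infty\frac{d\xi}{\sinh\pi\xi}
 \le\frac2\pi\log L+1 .
\]

For the bound in terms of \(d\), write \(\tanh(s/2)=\E\sgn(s-\zeta)\), where
\(\zeta\) has distribution function \(1/(1+e^{-s})\). Almost surely
\(\sgn(s_j-s_k-\zeta)=\sgn(j-\frac12-r_k)\) for all \(j,k\), with
\(r_k=\#\{i:s_i<s_k+\zeta\}\). Both \(j-\frac12\) and \(r_k\) lie in \([0,d]\).
For \(v\in\mathbb Z+\frac12\), integration of the Dirichlet kernel gives
\(\sgn v=\frac1\pi\int_0^\pi\sin(v\xi)/\sin(\xi/2)\,d\xi\).
Using \eqref{eq:sine} and \(1/\sin(\xi/2)\le2/\xi+1\), we obtain
\[
 \norm M_{\rm m}\le\frac1\pi\int_0^\pi\frac{\min\{1,d\xi\}}{\sin(\xi/2)}\,d\xi
 \le\frac2\pi\bigl(1+\log(\pi d)\bigr)+1\le\frac2\pi\log d+3.\qedhere
\]
\end{proof}

Summing this estimate over pairs would give the coefficient \(\binom n2\).
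To reach \(n-1\), we weight each loss by \(\norm{X_ix}^2\) and keep the products
of the small parts. Put
\[
 \sigma=\frac2\pi\min\{\log d,\ell(\eps)\}+3 .
\]

\begin{lemma}[Weighted pair sums]\label{lem:weighted}
Let \(B_1,\ldots,B_n\) be \(\eps\)-commuting positive contractions in dimension
\(d\). Let \(\tau\ge\eps\) and \(X_i=B_i(B_i+\tau I)^{-1}\). Given weights
\(h_{ij}=h_{ji}\ge0\), put \(h_i=\sum_{j\ne i}h_{ij}\). For every unit vector
\(x\),
\[
 \sum_{i\ne j}h_{ij}\ip{B_ix}{B_jx}
 \ge\tau^2\sum_{i\ne j}h_{ij}\ip{X_ix}{X_jx}
 -\eps\sum_ih_i\bigl(\sigma\norm{X_ix}^2+2\norm{X_ix}\bigr).
\]
\end{lemma}
\begin{proof}
Put \(D_i=\frac12\sum_{j\ne i}h_{ij}(B_j+\tau X_j)\succeq0\). Then
\begin{equation}\label{eq:difference}
 \sum_{i\ne j}h_{ij}(B_iB_j-\tau^2X_iX_j)=\sum_i\{B_i-\tau X_i,D_i\},
\end{equation}
since the mixed terms on the right cancel by symmetry of the weights.
By \eqref{eq:lip}, \(\norm{[B_i,D_i]}\le h_i\eps\).
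The condition number of \(B_i+\tau I\) is at most \(1+1/\eps\).
Lemma~\ref{lem:pair} with \(L=\log(16+1/\eps)\) thus gives
\(\{B_i+\tau I,D_i\}\succeq-\sigma h_i\eps I\). By \eqref{eq:local},
\[
 \ip x{\{B_i-\tau X_i,D_i\}x}\ge-\sigma h_i\eps\norm{X_ix}^2-2h_i\eps\norm{X_ix}.
\]
Sum over \(i\) and use \eqref{eq:difference}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
We prove the explicit estimate
\begin{equation}\label{eq:upper}
 \Lambda_{n,d}(\eps)\le(n-1)\eps\,(\sigma+2\sqrt n).
\end{equation}
Since \(\Lambda_{n,d}\le1/4\), we may assume \(\eps\le1\). Put
\(\eta=(n-1)\eps\) and \(\tau^2=\eta(\sigma+\sqrt n)\), so that \(\tau\ge\eps\).
For a unit vector \(x\), let \(u=\sum_i\norm{X_ix}^2\). As \(X_i^2\preceq X_i\),
\[
 \Bigl\lVert\sum_iX_ix\Bigr\rVert\ge\sum_i\ip x{X_ix}\ge u,
 \qquad\text{so}\qquad
 \sum_{i\ne j}\ip{X_ix}{X_jx}\ge u^2-u .
\]
Also \(2\sum_i\norm{X_ix}\le2\sqrt{nu}\le\sqrt n(1+u)\).
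Lemma~\ref{lem:weighted} with unit weights gives
\[
 \ip x{\Qop(B)x}\ge\tau^2(u^2-u)-\eta(\sigma+\sqrt n)u-\eta\sqrt n
 =\tau^2(u-1)^2-\tau^2-\eta\sqrt n .
\]
Dropping the square proves \eqref{eq:upper}.
\end{proof}

\section{A matching construction for every number of matrices}
\label{sec:construction}

We use a geometric spectrum together with the discrete Hilbert transform, the
standard test matrix for triangular truncation. The additional requirement is
that the second matrix be positive semidefinite.
For \(0<\eps\le1\), put \(N_\eps=1+\lfloor\log(1/\eps)/(15\log4)\rfloor\).
Then \(\log N_\eps=\ell(\eps)+O(1)\).

\begin{proposition}[A nearly extremal pair]\label{prop:pair}
For \(0<\eps\le1\) and \(1\le N\le N_\eps\), there are \(N\times N\) matrices
\(A,D\succeq0\) with
\[
 \norm A\le\eps^{1/3},\quad\norm D\le2\eps^{3/5},\quad\norm{[A,D]}\le\eps,\quad
 \lambda_{\min}(\{A,D\})\le-\Bigl(\frac2\pi\log N-3\Bigr)\eps .
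\]
\end{proposition}
\begin{proof}
Let \(a_j=4^{j-1}\eps^{2/5}\) and \(A=\diag(a_1,\ldots,a_N)\). The restriction on
\(N\) says that \(a_N\le\eps^{1/3}\). Define the symmetric matrix \(D\) by
\[
 D_{jj}=\frac\eps{a_j},\qquad
 D_{jk}=-\frac{\eps}{\pi(j-k)(a_j-a_k)}\quad(j\ne k).
\]
The commutator \([A,D]\) has zero diagonal and off-diagonal entries
\(-\eps/(\pi(j-k))\). It is a Toeplitz matrix whose symbol has modulus
\(\eps|\pi-t|/\pi\) on \((0,2\pi)\), so its norm is at most \(\eps\).

The matrix \(\eps^{-1}A^{1/2}DA^{1/2}\) has unit diagonal. Its entries at
distance \(r\ge1\) from the diagonal have modulus \(1/(\pi r(2^r-2^{-r}))\).
In each row these moduli sum to at most
\(\frac2\pi\cdot\frac43\sum_{r\ge1}2^{-r}<1\).
Hence \(0\preceq D\preceq2\eps A^{-1}\preceq2\eps^{3/5}I\).

Finally, \(\{A,D\}\) has diagonal entries \(2\eps\) and off-diagonal entries at
most \(-\eps/(\pi|j-k|)\). Its quadratic form at \(N^{-1/2}(1,\ldots,1)^T\) is
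therefore at most
\[
 2\eps-\frac{2\eps}\pi\sum_{r=1}^{N-1}\frac{N-r}{Nr}
 \le2\eps-\frac{2\eps}\pi(\log N-1).\qedhere
\]
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:rate}]
If \(\eps>(2n)^{-5}\), then \(\ell(\eps)=O(\sqrt n)\), and the lower bound follows
from \(\Lambda_{n,d}\ge0\). Otherwise apply Proposition~\ref{prop:pair} with
\(N=\min\{d,N_\eps\}\), and set
\[
 B_1=A,\qquad B_2=\cdots=B_n=D .
\]
This family is \(\eps\)-commuting. It is feasible because
\(\eps^{1/3}+2n\eps^{3/5}\le1\). We have
\[
 \Qop(B)=(n-1)\{A,D\}+(n-1)(n-2)D^2,
\]
and the last term has norm at most \(4n^2\eps^{6/5}\le2n\eps\). Thus
\(\Lambda_{n,d}(\eps)\ge\frac{2(n-1)}\pi\eps\log N-5n\eps\), where
\(\log N=\min\{\log d,\ell(\eps)\}+O(1)\).
\end{proof}

\section{The plateau and the two thresholds}\label{sec:plateau}

The height of the plateau comes from the failure of operator monotonicity for
the square. We compute it with a Naimark dilation, in the way that
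\cite[Section~5]{Zhao} analyzes equality in the Lai--Lim bound.

\begin{lemma}[The defect of the square]\label{lem:square}
If \(0\preceq A\preceq S\preceq I\), then \(S^2-A^2\succeq-c_*I\).
There are such \(2\times2\) matrices for which \(-c_*\) is an eigenvalue of
\(S^2-A^2\).
\end{lemma}
\begin{proof}
Put \(D=S-A\), \(E=I-S\) and \(b=2+\sqrt5\). Then \(b^2-1=4b\) and
\(c_*=1/(4b)\). The map \(Vz=(A^{1/2}z,E^{1/2}z,D^{1/2}z)\) is an isometry, and
the projections onto the three coordinate blocks satisfy
\begin{equation}\label{eq:dilation}
 A=V^TP_1V,\qquad E=V^TP_2V,\qquad D=V^TP_3V .
\end{equation}
Let \(T_\pm=P_1-P_2\pm bP_3\) and \(M_\pm=V^TT_\pm V=A-E\pm bD\).
Since \(S+A=I+A-E\),
\[
 S^2-A^2=\tfrac12\{S+A,D\}=D+\frac1{4b}(M_+^2-M_-^2).
\]
Also \(V^TT_-^2V=I+4bD\). Therefore
\begin{equation}\label{eq:slack}
 4b\,(S^2-A^2+c_*I)=M_+^2+V^TT_-(I-VV^T)T_-V\succeq0 .
\end{equation}

Identity \eqref{eq:slack} uses only \eqref{eq:dilation} and \(V^TV=I\).
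To obtain equality, let \(P_1,P_2,P_3\) be the coordinate projections of
\(\R^3\), and put \(v=(\sqrt{b-1},\sqrt{b+1},\sqrt{2/b})^T\). Then
\[
 \ip{T_+v}v=(b-1)-(b+1)+2=0,\qquad
 \ip{T_+v}{T_-v}=(b-1)+(b+1)-2b=0 .
\]
Let \(V\) map \(\R^2\) isometrically onto \(\spanop\{v,T_-v\}\). Define
\(A,E,D\) by \eqref{eq:dilation}, and put \(S=A+D\). Both terms on the right of
\eqref{eq:slack} annihilate the nonzero vector \(V^Tv\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}, lower bound in \eqref{eq:plateau}]
Take the extremal pair of Lemma~\ref{lem:square}, with \(D=S-A\).
Let \(k=\lfloor n/2\rfloor\). Let \(e_1,\ldots,e_k\) be the standard basis of
\(\R^k\), and let \(P\) project orthogonally onto the line through
\((1,\ldots,1)^T\). Define
\[
 B_i=A\otimes e_ie_i^T\quad(i\le k),\qquad
 B_j=\frac1{n-k}\,D\otimes P\quad(j>k).
\]
The sum is \(A\otimes I+D\otimes P\preceq S\otimes I\), so the family is feasible.
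Distinct matrices in the first group have product zero, and the matrices in the
second group coincide. Since \(\norm{e_ie_i^TP}=k^{-1/2}\), \(k\ge n/3\) and
\(n-k\ge n/2\), every remaining commutator has norm at most
\[
 \frac2{(n-k)\sqrt k}\le7n^{-3/2}.
\]
Moreover,
\[
 \Qop(B)=\Bigl(\{A,D\}+\frac{n-k-1}{n-k}D^2\Bigr)\otimes P
 \preceq(S^2-A^2)\otimes P .
\]
Hence \(\Lambda_n(7n^{-3/2})\ge c_*\). Monotonicity in \(\eps\) and
\eqref{eq:scale} give the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}, upper bound in \eqref{eq:plateau}]
We may assume \(\tau:=\sqrt{n\eps}\le1\). Given a feasible \(\eps\)-commuting
family, write \(B_i=\tau X_i+G_i^2\) as in Lemma~\ref{lem:split}, and put
\(A=\sum_iG_i^2\preceq S\). Two applications of \eqref{eq:lip} give
\(\norm{[G_i,G_j]}\le\eps/\tau=\tau/n\).

We have \(G_i^2G_j^2=G_i[G_i,G_j]G_j+(G_iG_j)^2\). For a unit vector \(x\), the
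inequality \(\ip yz\ge-\frac14\norm{y-z}^2\) gives
\[
 \ip x{(G_iG_j)^2x}=\ip{G_jG_ix}{G_iG_jx}\ge-\frac{\tau^2}{4n^2}.
\]
Since \(\sum_i\norm{G_ix}^2\le1\), it follows that
\[
 \sum_{i\ne j}\ip x{G_i^2G_j^2x}
 \ge-\frac\tau n\Bigl(\sum_i\norm{G_ix}\Bigr)^2-\frac{\tau^2}4\ge-2\tau .
\]
In other words, \(\sum_iG_i^4\preceq A^2+2\tau I\). In addition,
\(B_i^2-G_i^4=\tau X_i(B_i+G_i^2)\preceq2\tau B_i\), as all these matrices are
functions of \(B_i\). Thus \(\sum_iB_i^2\preceq A^2+4\tau I\), and
Lemma~\ref{lem:square} gives
\[
 \Qop(B)\succeq S^2-A^2-4\tau I\succeq-(c_*+4\tau)I.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}, the bounds \eqref{eq:top}]
By \cite[Proposition~4.1]{Zhao}, there are \(b_1,\ldots,b_n\in\R^n\) with
\(\ip{b_i}{b_j}=\delta_{ij}-\frac1{2n}\) such that the family \(B_i=b_ib_i^T\) is
feasible and \(\lambda_{\min}(\Qop(B))=-c_n\). For \(i\ne j\),
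\[
 [B_i,B_j]=-\frac1{2n}(b_ib_j^T-b_jb_i^T).
\]
The matrix in parentheses has norm equal to the area of the parallelogram spanned
by \(b_i\) and \(b_j\), namely \(\sqrt{1-1/n}\). So \(\Lambda_n(\frac1{2n})=c_n\),
and \eqref{eq:scale} gives the lower bound.

For the upper bound we may assume \(n\eps\le1/2\). Let \(B\) be feasible and
\(\eps\)-commuting, and let \(x\) be a unit vector. Put \(R=\sum_i(B_i-B_i^2)\),
so that \(0\preceq R\preceq I\). Define \(\theta\ge0\) by
\[
 \theta^2=\ip x{\Qop(B)x}+\tfrac14=\norm{(S-\tfrac12I)x}^2+\ip x{Rx}.
\]
We must show that \(\theta\ge(1-2n\eps)/30\), and may assume \(\theta\le1/2\).
The definition gives \(|\ip x{Sx}-\frac12|\le\theta\) and \(\norm{Rx}\le\theta\).
With \(w_i=B_ix\), we obtain
\begin{align*}
 \Bigl\lVert\sum_iB_iw_i\Bigr\rVert&=\norm{(S-R)x}\le\tfrac12+2\theta,\\
 \sum_i\norm{B_iw_i}^2&\ge\ip x{(S-3R)x}\ge\tfrac12-\theta-3\theta^2,\\
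 \sum_{i\ne j}\norm{B_jw_i}^2&\le\sum_i\ip{w_i}{(I-B_i)w_i}\le\theta^2 .
\end{align*}
The second line uses \(t-t^4\le3(t-t^2)\) on \([0,1]\). The third uses
\(\sum_{j\ne i}B_j^2\preceq I-B_i\) and \(t^2(1-t)\le t-t^2\).
By these estimates and Cauchy--Schwarz,
\begin{align*}
 \sum_{i\ne j}\ip{w_i}{[B_i,B_j]w_j}
 &=\Bigl\lVert\sum_iB_iw_i\Bigr\rVert^2-\sum_i\norm{B_iw_i}^2
   -\sum_{i\ne j}\ip{B_jw_i}{B_iw_j}\\
 &\le-\tfrac14+3\theta+8\theta^2\le-\tfrac14+7\theta .
\end{align*}
The left side is at least
\(-n\eps\sum_i\norm{w_i}^2\ge-n\eps(\frac12+\theta)\ge-\frac12(n\eps+\theta)\).
Rearranging gives \(30\,\theta\ge1-2n\eps\).
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:plateau}]
Assertion (ii) and the necessity in (i) follow from \eqref{eq:plateau}.
Assertion (iii) follows from \eqref{eq:top}. If \(n^{3/2}\eps_n\to0\), then
eventually \(n\eps_n\ell(\eps_n)\le\eps_n^{1/3}\ell(\eps_n)\), which tends to zero.
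Hence \eqref{eq:upper} proves the sufficiency in (i).
\end{proof}

\section{All product lengths and all sampling laws}\label{sec:general}

In this section \(n\) is fixed and
\[
 \kappa=\eps\,\ell(\eps)/\pi .
\]
The symbols \(O\) and \(o\) refer to \(\eps\to0\). They are uniform over all
\(\eps\)-commuting tuples \(B\) of positive contractions in all dimensions, but may
depend on the functions involved. Note that \(\eps=o(\kappa)\).

We localize with a partition of unity, a device familiar from G\aa rding
inequalities for pseudodifferential operators. Let \(\mathcal A\) be the real
algebra spanned by the functions \(f_1(y_1)\cdots f_n(y_n)\) with
\(f_i\in C^\infty[0,1]\). It is an algebraic tensor product, so the multilinear rule
\[
 \Op\bigl(f_1(y_1)\cdots f_n(y_n)\bigr)=\Sym\bigl(f_1(B_1)\cdots f_n(B_n)\bigr)
\]
defines a linear map on \(\mathcal A\). The following facts are standard.

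\begin{lemma}[Approximate functional calculus]\label{lem:calculus}
\leavevmode
\begin{enumerate}[(a)]
 \item For \(\phi\in C_c^\infty(\R)\) there is \(K_\phi\) such that
 \(\norm{[\phi(A),Y]}\le K_\phi\norm{[A,Y]}\) for all symmetric \(A\) and all \(Y\).
 \item For \(f,g\in\mathcal A\), \(\Op(fg)=\Op(f)\Op(g)+O(\eps)\).
 Also \(\Sym F(B)=\Op(p)+O(\eps)\).
 \item If \(f\in\mathcal A\) is nonnegative on \([0,1]^n\), then
 \(\Op(f)\succeq-o(1)I\). For feasible \(B\), nonnegativity on \(\Delta\) suffices.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Fourier inversion and
\(\norm{[e^{isA},Y]}\le|s|\norm{[A,Y]}\). Applying it twice shows that smooth
functions of \(B_i\) and \(B_j\) commute up to \(O(\eps)\). Reordering finitely
many factors then gives (b).

If (c) fails, there are tuples \(B^{(k)}\) with commutators tending to zero for
which the negative part of \(\Op(f)\) has norm bounded away from zero. Consider
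the \(C^*\)-algebra of bounded sequences of complex matrices of the corresponding
sizes, modulo sequences tending to zero. There the classes \(\beta_i\) of
\((B_i^{(k)})_k\) commute. Their joint spectrum lies in \([0,1]^n\), and in
\(\Delta\) in the feasible case. The class of the sequence \(\Op(f)\) is
\(f(\beta)\ge0\), so its negative part is zero. This is a contradiction.
\end{proof}

A long product could conceivably lose one factor \(\ell(\eps)\) for each
multiplication. The next lemma shows that it loses only one in total.

\begin{lemma}[Monomials]\label{lem:monomial}
For each \(r\ge1\) there is \(K_r\) such that
\(\Sym(A_1\cdots A_r)\succeq-K_r\eps\ell(\eps)I\) for every \(\eps>0\) and all
\(\eps\)-commuting positive contractions \(A_1,\ldots,A_r\).
\end{lemma}
\begin{proof}
Let \(\mu_r(\eps)\in[0,1]\) be the supremum of
\(-\lambda_{\min}(\Sym(A_1\cdots A_r))\). Clearly \(\mu_1=0\). For \(r=2\), write
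\(\{A_1,A_2\}=\{A_1+\eps I,A_2\}-2\eps A_2\) and apply Lemma~\ref{lem:pair}.

Let \(r\ge3\), and assume the claim for shorter products.
Lemma~\ref{lem:split} with \(\tau=1\) gives \(A_i=X_i+G_i^2\), where
\(0\preceq X_i\preceq I/2\) and \(\norm{G_i}\le1\). By \eqref{eq:lip}, all these
\(2r\) matrices are \(\eps\)-commuting. Expand the product, and index each term by
the set \(W\) of positions at which \(X_i\) is chosen.

If \(W\) is a proper subset, reordering turns the term into
\(G^T(\prod_{i\in W}X_i)G\), with \(G=\prod_{i\notin W}G_i\), up to an error of norm
at most \(\binom{2r}2\eps\). The induction hypothesis applies to the middle factor.
The remaining term is \(2^{-r}\) times a product of the \(4\eps\)-commuting positive
contractions \(2X_i\). Hence, for all \(\eps>0\),
\[
 \mu_r(\eps)\le2^{-r}\mu_r(4\eps)+C_r\eps\ell(\eps).
\]
Iterate \(k\) times, using \(4\cdot2^{-r}\le1/2\) and the monotonicity of \(\ell\).
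This gives \(\mu_r(\eps)\le2^{-rk}+2C_r\eps\ell(\eps)\). Let \(k\to\infty\).
\end{proof}

\begin{lemma}[Quadratic polynomials]\label{lem:quadratic}
Let \(q(y)=c+\sum_ib_iy_i+\frac12\sum_{i,j}h_{ij}y_iy_j\) have nonnegative
coefficients, with \(h_{ij}=h_{ji}\). Then
\(\Op(q)\succeq-(\gamma_q(0)+o(1))\kappa I\).
\end{lemma}
\begin{proof}
If \(c>0\), then \(\Op(q)\succeq(c-o(1))I\) by Lemma~\ref{lem:calculus}(c).
Assume \(c=0\). If \(b_j>0\), the terms containing \(y_j\) contribute
\[
 \tfrac12h_{jj}B_j^2+\tfrac12\{T,B_j\},\qquad T=b_jI+\sum_{i\ne j}h_{ij}B_i .
\]
The condition number of \(T\) is bounded, so by Lemma~\ref{lem:pair} this
contribution is at least \(-O(\eps)I\). Deleting these terms does not change
\(\gamma_q(0)\). We may therefore assume that every \(b_j\) is zero.

Fix \(t>0\), and apply Lemma~\ref{lem:weighted} with \(\tau^2=t\kappa\). This is
allowed for small \(\eps\). Since \(B_i^2\succeq\tau^2X_i^2\) and
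\(\sigma\eps/2\le\kappa+O(\eps)\), we get
\[
 \Op(q)\succeq\kappa\Bigl(\frac t2\sum_{i,j}h_{ij}X_iX_j-\sum_ih_iX_i^2\Bigr)
 -O(\eps)I .
\]
By \eqref{eq:lip}, the positive contractions \(X_i\) have commutators of norm at
most \(\eps/\tau^2=\pi/(t\ell(\eps))\), which tends to zero.
Lemma~\ref{lem:calculus}(c), applied to the tuple \(X\), gives
\[
 \Op(q)\succeq(m_t-o(1))\kappa I,\qquad
 m_t=\min_{\xi\in[0,1]^n}\Bigl(t\,q(\xi)-\sum_ih_i\xi_i^2\Bigr).
\]
As \(t\to\infty\), every limit point of minimizers satisfies \(q(\xi)=0\).
Hence \(m_t\) increases to the minimum of \(-\sum_ih_i\xi_i^2\) over the zeros of
\(q\) in the cube. These zeros are exactly the points with independent support.
So \(m_t\to-\gamma_q(0)\), and the claim follows because \(t\) was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, upper bound]
Fix \(\phi,\psi\in C_c^\infty(\R)\) such that \(\phi(t)=t\) on \([0,3]\),
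\(0\le\phi\le4\) on \([0,\infty)\), \(\psi(t)=\sqrt t\) on \([1,3]\), and
\(|\psi|\le2\). Let \(0<\delta<1\). Below, constants denoted by \(C\) do not depend
on \(\delta\), while the \(O\) and \(o\) terms may.

Choose finitely many nonzero functions \(\chi_k\in C^\infty[0,1]\), \(k\ge0\), with
\(\sum_k\chi_k^2=1\) and
\[
 \supp\chi_0\subseteq[0,3\delta],\qquad
 \supp\chi_k\subseteq[(k+1)\delta,(k+3)\delta]\quad(k\ge1).
\]
Put \(u_0(t)=\delta\phi(t/\delta)\), and \(u_k(t)=\delta\psi(t/\delta-k)^2\) for
\(k\ge1\). Then \(0\le u_k\le4\delta\) on \([0,1]\), and \(t=k\delta+u_k(t)\) on
\(\supp\chi_k\).

Fix a multi-index \(\mathbf k=(k_1,\ldots,k_n)\), and write
\[
 \chi_{\mathbf k}=\prod_i\chi_{k_i}(y_i),\qquad v_i=u_{k_i}(y_i),\qquad
 Z=\{i:k_i=0\}.
\]
Since \(\delta\mathbf k\in[0,1]^n\), the expansion
\(p(\delta\mathbf k+z)=\sum_\alpha c_\alpha z^\alpha\) has \(0\le c_\alpha\le C\).
Let \(q\) consist of its terms of degree at most two that involve only variables
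indexed by \(Z\). By the definition of \(\gamma\), we have
\(\gamma_q(0)=\gamma_p(\delta\mathbf k)\). On the support of \(\chi_{\mathbf k}\) we
have \(y=\delta\mathbf k+v\), so
\begin{equation}\label{eq:taylor}
 \chi_{\mathbf k}^2\,p
 =\chi_{\mathbf k}^2\Bigl(q(y)+{\sum_\alpha}'c_\alpha v^\alpha\Bigr),
\end{equation}
where the primed sum runs over the terms not in \(q\).

A primed term with \(|\alpha|\le2\) contains a factor \(v_i\) with \(i\notin Z\).
That factor is a square \(f^2\) with \(f\in\mathcal A\). Thus \(v^\alpha\) is \(f^2\)
or \(f^2v_j\), and \(\Op(v^\alpha)\succeq-O(\eps)I\) by
Lemma~\ref{lem:calculus}(b).

Now let \(|\alpha|\ge3\). By Lemma~\ref{lem:calculus}(a), the positive contractions
\(u_{k_i}(B_i)/(4\delta)\) are \(C\eps/\delta^2\)-commuting, where we take \(C\ge1\).
Lemma~\ref{lem:monomial} and \(\ell(C\eps/\delta^2)\le\ell(\eps)\) give
\[
 \Op(v^\alpha)\succeq-C\delta^{|\alpha|-2}\kappa I\succeq-C\delta\kappa I .
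\]

Together with Lemma~\ref{lem:quadratic}, these estimates bound \(\Op\) of the
bracket in \eqref{eq:taylor} below by
\(-(\gamma_p(\delta\mathbf k)+C\delta+o(1))\kappa I\).
Multiply on both sides by \(\Op(\chi_{\mathbf k})\), use
Lemma~\ref{lem:calculus}(b), and sum over \(\mathbf k\). Since
\(\sum_{\mathbf k}\chi_{\mathbf k}^2=1\), the result is
\[
 \Op(p)\succeq-\kappa\bigl(\Op(w)+(C\delta+o(1))I\bigr),\qquad
 w=\sum_{\mathbf k}\gamma_p(\delta\mathbf k)\chi_{\mathbf k}^2 .
\]
If \(y\in\Delta\) and \(\chi_{\mathbf k}(y)\ne0\), then \(\delta\mathbf k\le y\)
coordinatewise, so \(\delta\mathbf k\in\Delta\). Hence \(w\le\Gamma(p)\) on
\(\Delta\). For feasible families, Lemma~\ref{lem:calculus}(c) gives
\(\Op(w)\preceq(\Gamma(p)+o(1))I\). Therefore
\(\limsup_{\eps\to0}\Lambda_F(\eps)/\kappa\le\Gamma(p)+C\delta\).
Let \(\delta\to0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, lower bound]
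Take \(y\in\Delta\) with \(p(y)=0\), an independent set \(U\subseteq J(y)\), and
\(0<\rho<1\). Since \(p\) has nonnegative coefficients, any derivative of \(p\), of
any order including zero, that vanishes at \(y\) also vanishes at \(\rho y\).
With \(A,D\) from Proposition~\ref{prop:pair} and \(N=N_\eps\), set
\[
 B_i=\begin{cases}
  A,&i\in U,\\ D,&i\in J(y)\setminus U,\\ \rho y_iI,&i\notin J(y).
 \end{cases}
\]
This family is \(\eps\)-commuting, and it is feasible for small \(\eps\).

Expand \(F(B)\) in words in \(A\) and \(D\). The constant term vanishes because
\(p(\rho y)=0\). The linear terms vanish by the definition of \(J(y)\), and the
coefficient of \(A^2\) vanishes by independence. The word \(D^2\) and all words of
length at least three have norm \(O(\eps)\). The coefficients of \(AD\) and \(DA\)
add up to
\[
 g_\rho=\sum_{i\in U}\sum_{j\in J(y)}\partial_i\partial_jp(\rho y).
\]
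Thus \(\Sym F(B)=\frac12g_\rho\{A,D\}+O(\eps)\), whose least eigenvalue is at most
\(-g_\rho\kappa+O(\eps)\). It follows that
\(\liminf_{\eps\to0}\Lambda_F(\eps)/\kappa\ge g_\rho\).
Let \(\rho\to1\), and take the supremum over \(y\) and \(U\).
\end{proof}

\section{Consequences of the sharp rates}

\begin{corollary}[The order of magnitude in the whole range]
For all \(n\ge2\) and \(\eps>0\), the quantity \(\Lambda_n(\eps)\) lies between two
absolute positive multiples of \(\min\{1,\ n\eps(\sqrt n+\ell(\eps))\}\).
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:upper} and \(\Lambda_n\le1/4\).
If \(\eps\ge7n^{-3/2}\), then \(\Lambda_n(\eps)\ge c_*\). Otherwise
\eqref{eq:plateau} gives \(n^{3/2}\eps\le7\Lambda_n(\eps)/c_*\).
Theorem~\ref{thm:rate} then bounds \(n\eps\ell(\eps)\) by an absolute multiple of
\(\Lambda_n(\eps)\) as well.
\end{proof}

\begin{corollary}[Linear bounds require bounded dimension]
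Let \(C_d\) be the least nonnegative constant such that
\(\{A,B\}\succeq-C_d\norm{[A,B]}I\) for all positive semidefinite \(d\times d\)
matrices. Then \(|C_d-\frac2\pi\log d|\le3\).
\end{corollary}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:pair} to \(A+tI\) and \(B\), and let
\(t\downarrow0\). For the lower bound, use Proposition~\ref{prop:pair} with \(N=d\)
and \(\eps\) small enough that \(N_\eps\ge d\).
\end{proof}

\begin{corollary}[Two sampling laws]\label{cor:laws}
As \(\eps\to0\), the ratio \(\Lambda_F(\eps)/(\eps\log\log(1/\eps))\) has the
following limits.
\begin{enumerate}[(a)]
 \item If \(2\le m\le n\) and \(F\) is the sum of \(B_{i_1}\cdots B_{i_m}\) over all
 ordered tuples of distinct indices, the limit is
 \[
  \frac{m!\,(n-m+1)}{\pi\,(m-2)^{m-2}},\qquad\text{with }0^0=1 .
 \]
 \item If \(F\) is the sum of \(B_iB_j+B_jB_i\) over the edges of a simple graph,
 the limit is \(\frac2\pi\max_U\sum_{i\in U}\deg i\), where \(U\) ranges over the
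 independent sets of the graph.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), \(p\) is \(m!\) times the elementary symmetric polynomial of degree \(m\).
Let \(y\in\Delta\) have \(r\) nonzero coordinates. If \(r\ge m\), then \(p(y)>0\).
If \(r=m-1\), then \(J(y)\) is empty. If \(r<m-2\), the Hessian vanishes.
In these cases \(\gamma_p(y)=0\).

If \(r=m-2\), then \(J(y)\) consists of the \(n-m+2\) zero coordinates. On \(J(y)\)
the Hessian has zero diagonal, and every other entry equals
\(m!\prod_{y_i>0}y_i\). The maximal independent sets are singletons, so
\(\gamma_p(y)=m!\,(n-m+1)\prod_{y_i>0}y_i\). The largest value of this product on
\(\Delta\) is \((m-2)^{-(m-2)}\).

In (b), the Hessian is twice the adjacency matrix at every point, and \(J(0)\) is
the whole vertex set. So \(\Gamma(p)=\gamma_p(0)\).
Theorem~\ref{thm:general} gives both assertions.
\end{proof}

\section{A quadratic optimization realization}

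The eigenvalues above measure how far the mean iterate of a gradient method can
overshoot the minimizer when the component Hessians almost commute.

\begin{proposition}[Reversal of the mean iterate]
Fix \(2\le m\le n\). Consider \(f_i(x)=\frac12x^TH_ix\) in any dimension, where
\[
 0\prec H_i\preceq I,\qquad\sum_iH_i\succeq(n-1)I,\qquad\norm{[H_i,H_j]}\le\eps .
\]
From a unit vector \(x_0\), take \(m\) component-gradient steps of size \(1\), with
indices drawn uniformly without replacement. As \(\eps\to0\), the infimum of
\(\ip{x_0}{\E x_m}\) over all such data is
\[
 -(1+o(1))\,\frac{m!\,(n-m+1)!}{\pi\,n!\,(m-2)^{m-2}}\;\eps\log\log\frac1\eps .
\]
With independent uniform indices, \(\ip{x_0}{\E x_m}\) is never negative.
\end{proposition}
\begin{proof}
A step with index \(i\) multiplies the iterate by \(B_i=I-H_i\). The hypotheses say
that \(B\) is feasible and \(\eps\)-commuting, with \(\norm{B_i}<1\). The families in
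the lower bound of Theorem~\ref{thm:general} satisfy this strict inequality for
small \(\eps\). Without replacement, \(\E x_m=\frac{(n-m)!}{n!}F(B)x_0\) with \(F\)
as in Corollary~\ref{cor:laws}(a), which gives the first claim. With independent
indices, \(\E x_m=(S/n)^mx_0\), and \(S\succeq0\).
\end{proof}

\section{Conclusion}

For a fixed number of matrices, the worst negative eigenvalue of the Recht--R\'e
sum vanishes like \(\eps\log\log(1/\eps)\), with an explicit coefficient for every
product length. For many matrices, commutators of order \(n^{-3/2}\) already allow
the two-factor eigenvalue \(-(\sqrt5-2)/4\). Asymptotically nothing lower is
possible until the commutators have order \(1/n\), and the Lai--Lim endpoint is
approached only when they are as large as those of Zhao's extremizer.

Two questions are not settled here. We do not determine the limiting profile of
\(\Lambda_n\) inside the windows \(\eps\asymp n^{-3/2}\) and \(\eps\asymp n^{-1}\).
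We also do not know whether the bound \(O(\eps\log\log(1/\eps))\) holds for every
polynomial that is nonnegative on \(\Delta\), since our proof uses the signs of the
coefficients.

\section{Disclosure}

This manuscript, including its proofs, was produced by Claude, an AI system made by
Anthropic. No argument depends on machine computation. The proofs have not been
independently reviewed.

\end{document}
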